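# The price of adaptivity in sequential operator learning under persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When adaptively chosen observations persistently excite a $d$-dimensional space of operators, self-normalized concentration bounds the squared error along a fixed test direction by $O(d\log t/t)$. Without adaptivity the rate is $1/t$. We show that the minimax rate lies strictly between the two. If the Gram operator stays between $\rho t$ and $t$ throughout the experiment, the rate is $d^{(1-\rho)/(1+\rho)}/t$. If each observation operator also has norm at most one, the exponent is smaller and is determined by a zero of a Bessel function. The lower bounds hold for all estimators, with Gaussian noise and a known sampling rule. Explicit estimators match them in dimension, sample size, burn-in time and confidence level, up to constants depending only on $\rho$.

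## 1 Introduction

In adaptive experimental design and in learning from trajectories, an operator is observed through inputs and sensors that depend on earlier measurements. Oliveira (2026) gives regression guarantees for such data using self-normalized concentration in Hilbert spaces. Corollary 4.2 of that paper turns them into a rate. If the observation operators are bounded and persistently excite a $d$-dimensional subspace, ridge regression estimates any fixed test functional on it with squared error $O((d\log t+\log(1/\delta))/t)$.

Only one number is being estimated here, and a non-adaptive design would incur no factor $d$. It is therefore unclear how much of this factor comes from the estimator and how much is unavoidable.

**Contribution.** We determine the minimax rate under the hypotheses of that corollary. We also determine it under a weaker hypothesis, which constrains only the cumulative Gram operator and suits ordinary scalar regression. In both cases the unavoidable factor is $d^\alpha$, for an explicit $\alpha\in(0,1)$ depending on the excitation ratio. Ridge regression can pay the full factor $d$ and is thus polynomially suboptimal. When the dimension is unrestricted, no estimator attains the rate $t^{-1/2}$ for a single functional, although every direction is excited at a linear rate.

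**Related work.** Lai and Wei (1982) established consistency and asymptotic normality of least squares under adaptive designs, and Abbasi-Yadkori et al. (2011) gave finite-sample confidence ellipsoids. Khamaru et al. (2021) prove that every estimator can lose a factor $d\log t$ relative to the realized least-squares variance. Lattimore (2023) gives related lower bounds in continuous time, and Hu and Simchi-Levi (2026) do so for kernel ridge regression in discrete time. These lower bounds place no persistent-excitation constraint on the design. Lin et al. (2023) reduce the factor $d$ by assuming that most covariate coordinates are i.i.d. To our knowledge, the minimax dependence on dimension under persistent excitation was not known.

Several of our tools are borrowed. Correcting a pilot estimator with predictable weights is due to Deshpande et al. (2018). Hiding a parameter by steering the design with estimates of nuisance coordinates follows Khamaru et al. (2021) and Lattimore (2023). Moment-matched priors come from functional estimation (Lepski et al., 1999), and the posterior-mean martingales are those of stochastic localization (Eldan, 2013). Chitour et al. (2020) study a related deterministic problem, the worst decay of gradient flows under excitation on sliding windows.

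## 2 Background and problem formulation

**Notation.** We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\preceq$ for the positive-semidefinite order. The first positive zero of the Bessel function $J_a$ is $j_a$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on the ratio $\rho$ defined below and may change from line to line.

**Sequential observations.** Let $F_\star$ be a bounded operator, and let $\mathcal S$ be a $d$-dimensional space of trace-class operators with the Hilbert–Schmidt inner product. Let $\theta\in\mathcal S\cong\mathbb R^d$ represent the functional $\Phi\mapsto\operatorname{tr}(F_\star^*\Phi)$ on $\mathcal S$. For predictable maps $M_i:\mathcal Y_i\to\mathcal S$, the model of Oliveira (2026) reads
$$y_i=M_i^*\theta+\xi_i,\qquad \mathbb E\big[e^{\langle a,\xi_i\rangle}\mid\mathfrak F_{i-1}\big]\le e^{\sigma^2\|a\|^2/2}\quad(a\in\mathcal Y_i).$$
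The goal is to estimate $\langle\theta,\phi\rangle$ from $t$ rounds, for a fixed unit vector $\phi$.

Every finite-dimensional model of this form is an operator-learning problem. Take a fixed unit input $u$, the target $F_\star=\theta\otimes u$, which has norm $\|\theta\|$, and the sensors $M_i^*$.

**Persistent excitation.** Put $G_i=\sum_{l\le i}M_lM_l^*$. Fix $0<\kappa<L^2$ and a burn-in time $1\le t_0\le t$. We assume that one of the following holds almost surely.

- **(P), per-round bound:** $\|M_i\|\le L$ for all $i$, and $G_i\succeq\kappa iI$ for $t_0\le i\le t$.
- **(C), cumulative bound:** $\kappa iI\preceq G_i\preceq L^2iI$ for $t_0\le i\le t$.

Condition (P) is the hypothesis of Oliveira's corollary, and it implies (C). Set $\rho=\kappa/L^2$ and $\mu=1-\rho$.

## 3 Main result

Define $\nu>0$ by
$$\frac{2}{\nu+2}=1-\rho\ \text{ under (C)},\qquad \frac{4\nu}{j_{\nu-1}^2}=1-\rho\ \text{ under (P)},$$
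and put $\alpha=1/(1+\nu)$. The second equation has a unique solution by Lemma B.1. Under (C), $\alpha=(1-\rho)/(1+\rho)$.

| $\alpha$ | $2/3$ | $1/2$ | $2/5$ | $1/4$ |
|---|---|---|---|---|
| $\rho$ under (C) | $1/5$ | $1/3$ | $3/7$ | $3/5$ |
| $\rho$ under (P) | $1-8/\pi^2$ | $\approx0.308$ | $1-6/\pi^2$ | $\approx0.545$ |

**Theorem 3.1 (Minimax rate under persistent excitation).** *Fix condition (C) or (P), with its exponent. For $\delta\le1/e$, let $\ell=\log(1/\delta)$ and*
$$\mathcal E^2=\frac{\sigma^2}{L^2t}\left[\ell+d^{\alpha}\ell^{1-\alpha}+d\Big(\frac{t_0}{t}\Big)^{\nu}\right].$$

*(a) There is an estimator $\hat\psi$ such that, for every design satisfying the condition and every $\theta$,*
$$\mathbb P_\theta\big[\,|\hat\psi-\langle\theta,\phi\rangle|\le C\mathcal E\,\big]\ge1-\delta.$$

*(b) There is $\delta_0=\delta_0(\rho)>0$ such that the following holds for $\delta\le\delta_0$ and $t\ge Cd$. With independent $N(0,\sigma^2I)$ noise, some deterministic rule $M_i=M_i(y_1,\dots,y_{i-1})$ satisfies the condition and has*
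$$\inf_{\hat\psi}\ \sup_{\theta}\ \mathbb P_\theta\big[\,|\hat\psi-\langle\theta,\phi\rangle|\ge c\mathcal E\,\big]>\delta.$$
*The estimator may know the rule. The supremum may be restricted to $\|\theta\|^2\le C\sigma^2(d+\ell)/(L^2t)$.*

The proofs are in Appendices B and C. The idea for (b) is as follows. Two priors disagree about $\langle\theta,\phi\rangle$, and the design never observes the direction in which their posterior means differ. The data then barely distinguish the priors.

Excitation forces this unobserved direction to keep turning. It turns fast enough when the squared distance between the posterior means grows like the $\nu$th power of time. We produce this growth with moment-matched nuisance coordinates at many scales. With $d$ coordinates it can be sustained from time $t/d^\alpha$ to time $t$, so only the first $t/d^\alpha$ rounds help to tell the priors apart.

## 4 Applications to operator learning

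Throughout this section $L=\sigma=1$.

### 4.1 Linear operators

Under (P), the following bound replaces the $d\log t$ of Oliveira's corollary and keeps its uniformity in time.

**Corollary 4.1 (Time-uniform rate).** *If (C) or (P) holds at every horizon, there are estimators satisfying Theorem 3.1(a) simultaneously for all $t\ge t_0$, with $\ell$ replaced by $\log(1/\delta)+2\log\log_2(4t)$.*

The improvement in $d$ requires a change of estimator. The next example adapts a familiar two-stage construction (cf. Lattimore and Szepesvári, 2020, Ch. 20).

**Proposition 4.2 (Ridge regression pays the full dimension).** *For $d,t\ge C$, some design satisfying (P) with $t_0=1$ has the following property. At $\theta=0$, with Gaussian noise and probability at least $1/2$, ridge regression has error at least $c\sqrt{d/t}$ along $\phi$ for every penalty $\lambda\in[0,t]$.*

For bounded targets, the dimension can be eliminated at the cost of a slower rate in $t$.

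**Corollary 4.3 (Unrestricted dimension).** *Fix $t_0$ and $\delta\le\delta_0$. In the worst case over $d$ and $\|\theta\|\le1$, the minimax error at confidence $1-\delta$ has order $t^{-(1-\alpha)/2}$ as $t\to\infty$. Under (C), this is $t^{-\rho/(1+\rho)}$.*

### 4.2 Scalar observations

The lower bound under (C) also holds in the classical model of adaptive linear regression.

**Corollary 4.4 (Adaptive linear regression).** *If $t_0\ge Cd$ and $t\ge Cd^2$, Theorem 3.1(b) holds under (C) with scalar observations $y_i=\langle x_i,\theta\rangle+\xi_i$.*

For example, suppose the eigenvalues of $i^{-1}\sum_{l\le i}x_lx_l^{\mathsf T}$ stay in $[1/3,1]$ after the burn-in. For fixed small $\delta$ and large $t$, the minimax squared error for one coordinate has order $\sqrt d/t$.

## 5 Discussion

The gain over $d/t$ comes from excitation at intermediate times. If $t_0=t$, Theorem 3.1 gives the rate $(d+\ell)/t$ for every fixed $\rho<1$. A well-conditioned final Gram operator therefore does not reduce the power of $d$.

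The constants are not uniform as $\rho\to0$ or $\rho\to1$, and the estimators use $\kappa$, $L$ and $t_0$. The lower bounds concern a fixed horizon, so we do not claim optimality of the iterated logarithm in Corollary 4.1. The scalar problem with $d\ll t\ll d^2$ is not settled here.

## A Further background

By rescaling, we take $L=\sigma=1$ in all proofs.

### A.1 Definitions

**Definition 1 (Strong log-concavity).** A smooth density $e^{-H}$ is $\beta$-strongly log-concave if $\nabla^2H\succeq\beta I$.

**Definition 2 (Synchronous gap).** Let $\Pi_0,\Pi_1$ be 1-strongly log-concave. For $b\in\{0,1\}$, let $\eta_b(x,s)$ be the mean of the density proportional to $\Pi_b(\vartheta)e^{\langle x,\vartheta\rangle-s\|\vartheta\|^2/2}$. Its Jacobian in $x$ is the covariance of that density, so $\eta_b(\cdot,s)$ is $(1+s)^{-1}$-Lipschitz by Lemma A.1(a). With one Brownian motion $W$ for both values of $b$, solve
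$$d\bar X^b_s=\eta_b(\bar X^b_s,s)\,ds+dW_s,\qquad \bar X^b_0=0.$$
The synchronous gap is $\bar m_s=\eta_1(\bar X^1_s,s)-\eta_0(\bar X^0_s,s)$.

### A.2 Existing results

**Lemma A.1 (Brascamp and Lieb, 1976; Bakry and Émery, 1985; Otto and Villani, 2000).** *Let $q=e^{-H}$ be a smooth density.*

*(a) If $\nabla^2H\succeq P$ for a constant matrix $P\succ0$, then $\operatorname{Cov}(q)\preceq P^{-1}$.*

*(b) If $q$ is $\beta$-strongly log-concave and $p$ is a smooth positive density with finite second moment, then*
$$\|\operatorname{mean}(p)-\operatorname{mean}(q)\|^2\le\beta^{-2}\,\mathbb E_p\|\nabla\log(p/q)\|^2.$$

Part (b) combines the logarithmic Sobolev and Talagrand inequalities.

**Lemma A.2 (Filtering; Liptser and Shiryaev, 2001, Chs. 7–8).** *Let $dY_s=Q_s\vartheta\,ds+dW_s$, where $Q_s$ is symmetric, bounded and a predictable function of $Y$. Let $\mathbb P_b$ be the law under a strongly log-concave prior $\Pi_b$. Put $S_s=\int_0^sQ\,dY$ and $\Gamma_s=\int_0^sQ_u^2\,du$.*

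*The posterior is proportional to $\Pi_b(\vartheta)\exp(\langle S_s,\vartheta\rangle-\frac12\langle\vartheta,\Gamma_s\vartheta\rangle)$. Its mean $a^b_s$ and covariance $\Sigma^b_s$ satisfy*
$$da^b_s=\Sigma^b_sQ_s(dY_s-Q_sa^b_s\,ds),$$
*and $Y_s-\int_0^sQ_ua^b_u\,du$ is a $\mathbb P_b$-Brownian motion. The laws of $Y$ up to a bounded stopping time $\tau$ have divergence*
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\tfrac12\,\mathbb E_0\int_0^\tau\|Q_s(a^1_s-a^0_s)\|^2ds.$$

Taking $Q=I$ shows that $\bar X^b_s$ has the law of $s\vartheta+W_s$ with $\vartheta\sim\Pi_b$, and that $d\eta_b(\bar X_s^b,s)=\nabla\eta_b\,dW_s$. In particular, $\bar m$ is a martingale.

**Lemma A.3 (Coupling; see Tsybakov, 2009, §2.4).** *Two laws can be coupled to agree with probability $1-\mathrm{TV}\ge\max\{1-\sqrt{\mathrm{KL}/2},\ \frac12e^{-\mathrm{KL}}\}$.*

We also use Schur's test: a symmetric kernel $k\ge0$ has $L^2$ operator norm at most $a$ if $\int k(x,y)\varphi(y)\,dy\le a\varphi(x)$ for some positive function $\varphi$.

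## B Auxiliary results

The first lemma is a classical Sturm–Liouville computation. Lemma B.2 supplies the estimator, and the remaining results build the hard design.

**Lemma B.1 (Bessel kernel).** *For $\nu>0$, the function $f(x)=x^{-\nu/2}J_\nu(j_{\nu-1}\sqrt x)$ is continuous and positive on $[0,1]$, and*
$$\int_0^1(x\wedge y)^\nu f(y)\,dy=\frac{4\nu}{j_{\nu-1}^2}\,x^\nu f(x).\tag{1}$$
*The map $\nu\mapsto4\nu/j_{\nu-1}^2$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$, and it exceeds $2/(\nu+2)$.*

*Proof.* Write $j=j_{\nu-1}$. Positivity follows from $j<j_\nu$. The derivative formulas for Bessel functions give
$$\int_x^1f=\frac2j\,x^{(1-\nu)/2}J_{\nu-1}(j\sqrt x),\qquad (x^\nu f)'=\frac{j^2}4x^{\nu-1}\int_x^1f.$$
Thus both sides of (1) have the same derivative, and both vanish at $0$.

By (1), $\varphi=x^{\nu/2}f$ is a positive eigenfunction of $k_\nu(x,y)=((x\wedge y)/(x\vee y))^{\nu/2}$. Schur's test gives $\|k_\nu\|=4\nu/j^2$. The kernel is continuous in $\nu$ in Hilbert–Schmidt norm, and off the diagonal it decreases strictly from $1$ to $0$. This proves the bijection. Finally, $x^{\nu/2}$ has Rayleigh quotient $2/(\nu+2)$ and is not an eigenfunction. ∎

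**Lemma B.2 (Predictable weights).** *Assume (C) or (P), and let $n$ be an integer with $t_0\le n\le t/2$. There are vectors $w_i$, depending only on $n,\rho,\phi$ and $M_1,\dots,M_i$, such that*
$$\sum_{i\le t}\|M_i^*w_i\|^2\le\frac Cn,\qquad \Big\|\phi-\sum_{i\le t}M_iM_i^*w_i\Big\|^2\le C\Big(\frac nt\Big)^\nu.$$

*Proof under (C).* Put $H_i=(n+i)I-G_i$, so that $nI\preceq H_i\preceq(n+\mu i)I$ for $i\ge n$. Set $w_i=0$ for $i\le n$ and $\psi_n=\phi$. For $i>n$, define
$$w_i=(I+H_{i-1})^{-1}\psi_{i-1},\qquad \psi_i=\psi_{i-1}-M_iM_i^*w_i.$$
Since $H_i=I+H_{i-1}-M_iM_i^*$, we have $\psi_i=H_iw_i$ and $w_{i+1}=(I+H_i)^{-1}H_iw_i$. Hence
$$\|w_t\|\le\frac1n\prod_{i=n+1}^{t-1}\Big(1-\frac1{1+n+\mu i}\Big)\le\frac Cn\Big(\frac nt\Big)^{1/\mu}.$$
The residual bound follows from $\|\psi_t\|\le2t\|w_t\|$ and $1/\mu-1=\nu/2$.

Let $E_i=\langle w_i,(I+H_{i-1})w_i\rangle$. Then $E_{i+1}\le\langle w_i,H_iw_i\rangle=E_i-\|M_i^*w_i\|^2$. Summing gives $\sum_i\|M_i^*w_i\|^2\le E_{n+1}\le1/n$.

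*Proof under (P).* The construction reschedules the unobserved part of each weight to later times. Put $B_s=I-M_{\lceil s\rceil}M_{\lceil s\rceil}^*$. Then $0\preceq B_s\preceq I$, and linear interpolation gives $\int_0^rB_s\,ds\preceq\mu rI$ for $r\in[n,t]$.

Normalize $f$ so that $\frac\mu2\int_0^1x^\nu f^2=1$, and let $g(x)=x^{\nu+1}f(x)\mathbf 1_{x\le1}$. For $u\le s$, define
$$P(u,s)=s^{-\nu-1}\int_s^\infty g(u/r)g(s/r)r^{\nu-1}dr,\qquad \bar P(u,s)=\int_s^\infty P(u,s')\,ds'.$$
As $f\asymp1$, we have $P(u,s)\asymp u^{\nu+1}s^{-\nu-2}$ and $\bar P(u,s)\asymp(u/s)^{\nu+1}$. Changes of variables and (1) give
$$\bar P(u,u)=\int_0^1x^\nu f(x)\int_x^1f(y)\,dy\,dx=1,\qquad \frac\mu2\int_0^\infty g(s/r)^2r^\nu dr=s^{\nu+1}.\tag{2}$$

Let $z$ solve the linear Volterra equation
$$z_s=\frac{\mathbf 1_{[n,2n]}(s)}n\,\phi+\int_n^sP(u,s)B_uz_u\,du,\qquad s\ge n.\tag{3}$$
Set $z_s=0$ for $s<n$ and $w_i=\int_{i-1}^iz_s\,ds$.

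Taking norms in (3) and integrating gives $\int_n^s\bar P(u,s)\|z_u\|\,du\le1$. Since $P(u,s)\le C\bar P(u,s)/s$, equation (3) then yields $\|z_s\|\le C/s$. This proves the first bound. Integrating (3) itself gives
$$\psi:=\phi-\int_n^t(I-B_s)z_s\,ds=\int_n^t\bar P(s,t)B_sz_s\,ds.$$

Write $E_s=\langle z_s,B_sz_s\rangle$. For a scalar function $a$ and $r\ge n$, Cauchy–Schwarz gives
$$\Big\|\int_n^{r\wedge t}a(s)B_sz_s\,ds\Big\|^2\le\mu(r\wedge t)\int_n^{r\wedge t}a(s)^2E_s\,ds.\tag{4}$$
Pair (3) with $s^{\nu+1}B_sz_s$, integrate, and symmetrize the double integral:
$$\int_n^ts^{\nu+1}E_s\,ds\le Cn^\nu+\frac12\int_n^\infty r^{\nu-1}\Big\|\int_n^tg(s/r)B_sz_s\,ds\Big\|^2dr.$$
Applying (4) on the right and the second identity of (2) on the left leaves
$$\int_n^tE_s\int_t^\infty g(s/r)^2r^{\nu-1}(r-t)\,dr\,ds\le Cn^\nu.$$
The inner integral is at least $c\,t^{\nu+1}(s/t)^{2\nu+2}$. Therefore, by (4),
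$$\|\psi\|^2\le t\int_n^t\bar P(s,t)^2E_s\,ds\le C(n/t)^\nu.\qquad∎$$

For the lower bound, fix $k=\lceil\nu\rceil+1$ and $\gamma=\min(\nu,1)/6$.

**Lemma B.3 (A slowly separating pair).** *There are centered, 1-strongly log-concave densities $\pi_0,\pi_1$ on $\mathbb R$ whose synchronous gap satisfies $|\bar m_s|\le1/2$. The function $V(s)=\mathbb E\bar m_s^2$ is nondecreasing, and $0<V(s)\le C\min(1,s^k)$ for $s>0$.*

*Proof.* Let $\pi_0=N(0,1/2)$ and $\pi_1=\pi_0+\Psi^{(k+1)}$, where $\Psi\ne0$ is smooth and supported in $[-1,1]$. Scaling $\Psi$ down, we have $\pi_1=e^\chi\pi_0$ with $|\chi'|,|\chi''|\le1$. Both densities are then 1-strongly log-concave.

We have $\eta_0(x,s)=x/(2+s)$. Integration by parts shows that $\beta:=\eta_1-\eta_0$ equals the posterior mean of $\chi'/(2+s)$. Thus $|\beta|\le1/(2+s)$.

Let $|x|,s\le1$. On $[-1,1]$, the $l$th derivative in $\vartheta$ of $e^{x\vartheta-s\vartheta^2/2}$ is $O((|x|+\sqrt s)^l)$. Integrating by parts $k+1$ times gives
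$$\Big|\int\vartheta^ie^{x\vartheta-s\vartheta^2/2}(\pi_1-\pi_0)\,d\vartheta\Big|\le C(|x|+\sqrt s)^k,\qquad i=0,1.$$
The posterior normalizers are bounded below in this range, so $|\beta(x,s)|\le C(|x|+\sqrt s)^k$. The same bound holds for $|x|>1$, since $|\beta|\le1/2$.

The difference $D=\bar X^1-\bar X^0$ satisfies $D_s'=\bar m_s=D_s/(2+s)+\beta(\bar X^1_s,s)$. Solving this equation gives
$$\bar m_s=\beta(\bar X^1_s,s)+\int_0^s\frac{\beta(\bar X^1_u,u)}{2+u}\,du.$$
Hence $|\bar m_s|\le1/2$. Since $\bar X^1_s$ has the law of $s\vartheta+W_s$, it also follows that $V(s)\le Cs^k$ for $s\le1$.

Monotonicity follows from the martingale property. If $V(s)=0$, then $\bar X^0_s=\bar X^1_s$ almost surely, and Gaussian deconvolution would give $\pi_0=\pi_1$. ∎

We next superpose rescaled copies of this pair. The resulting growth must slightly exceed $s^\nu$, so that the margin can absorb later approximation errors.

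**Lemma B.4 (Multiscale profile).** *Let $N\ge1$, $U\ge2$ and $\varepsilon(s)=s^{-\gamma}+(s/U)^\gamma$. There are scales $1=u_0<u_1<\dots<u_{d'}\le U$ and a nondecreasing function $v(s)\asymp Ns^\nu$ on $[1,U]$ such that*
$$d'\le2NU^{1+\nu},\qquad\sum_{j=0}^{d'}\frac1{u_j}\le CNU^\nu,\qquad 0\le v(s)-\sum_{j=1}^{d'}\frac{V(s/u_j)}{u_j}\le1+Cv(s)\frac sU.\tag{5}$$
*Moreover, for some $c_0=c_0(\rho)>0$ and all $r\in(1,U]$, the following quantity is at most $(\mu-c_0\varepsilon(r))r$:*

- *under (C), the ratio $\iint_{[1,r]^2}v(u\wedge s)\,du\,ds\big/\int_1^rv$;*
- *under (P), the operator norm on $L^2[1,r]$ of $k_v(u,s):=\sqrt{v(u\wedge s)/v(u\vee s)}$.*

*Proof.* Let $\Lambda(u)=1-u^{-\gamma}+(u/U)^\gamma$ for $u\ge1$, and $\Lambda(u)=0$ otherwise. Define $u_j$ by $N\int_1^{u_j}u^\nu\Lambda(u)\,du=j$, keeping those at most $U$. Set
$$v(s)=N\int_1^\infty u^{\nu-1}\Lambda(u)V(s/u)\,du=Ns^\nu\bar v(s),\qquad \bar v(s)=\int_0^\infty\frac{V(x)\Lambda(s/x)}{x^{\nu+1}}\,dx.$$
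For $s\in[1,U]$, we have $\Lambda(s/x)\le1+x^{-\gamma}$, and $\Lambda(s/x)\ge1-2^{-\gamma}$ when $x\le1/2$. Lemma B.3 therefore gives $\bar v\asymp1$.

The first two bounds in (5) follow from $\Lambda\le2$ on $[1,U]$. For the third, $u\mapsto V(s/u)/u$ is nonincreasing and at most $1/4$. Comparing its sum with its integral loses at most $1/4$, plus the tail beyond $U$. That tail is at most $CNs^kU^{\nu-k}\le Cv(s)s/U$.

The function $\Lambda$ is nondecreasing, and $\Lambda'(u)=\gamma\varepsilon(u)/u$ decreases on $(1,\infty)$. Keeping only $x\in[1/2,1]$ in the integral for $\bar v(s)-\bar v(u)$ gives
$$\log\bar v(s)-\log\bar v(u)\ge a\,\frac{s-u}r\qquad(1\le u\le s\le r),\tag{6}$$
where $a=c\,\varepsilon(r)\le1$.

Under (C), the ratio is $2r\,\mathbb E(1-X)$, where $X$ has density proportional to $x^\nu\bar v(rx)\mathbf 1_{[1/r,1]}(x)$. By (6), this density has a nondecreasing likelihood ratio against $x^\nu e^{ax}$ on $[0,1]$. The mean of the latter density is at least $\frac{\nu+1}{\nu+2}+ca$, since its derivative in $a$ is a variance bounded below. The claim follows from $\mu=2/(\nu+2)$.

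Under (P), (6) gives $k_v(rx,ry)\le k_\nu(x,y)(1-a|x-y|/4)$. The eigenfunction $\varphi$ of Lemma B.1 satisfies $\varphi(x)\asymp x^{\nu/2}$, and $k_\nu(x,y)\ge(xy)^{\nu/2}$. Hence $\int_0^1k_\nu(x,y)|x-y|\varphi(y)\,dy\ge c\varphi(x)$. Schur's test gives the claim. ∎

**Theorem B.5 (Indistinguishable runs).** *There are constants $c_1\le1\le C_1$ with the following property. Let $1\le n\le t$ be integers with $t\ge C_1d$, and let*
$$C_1\le N\le c_1d\,(n/t)^{1+\nu}.$$
*For standard Gaussian noise, there are matrices $M_i$ ($i\le t$) and $M_i'$ ($i\le n$), each a function of $y_1,\dots,y_{i-1}$, such that:*

*(i) $G_i\preceq iI$ for all $i$, and $G_i\succeq\rho(i+2)I$ for $i\ge C_1n$.*

*(ii) The augmented design, which also observes $M_i'^*\theta$ with independent noise in rounds $i\le n$, has Gram operators $\rho iI\preceq G_i'\preceq iI$ for all $i$. Also $G'_i\succeq\rho(i+2)I$ for $i\ge C_1$. Under (P), both designs have per-round norm at most $1$.*

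*(iii) There are random parameters $\theta^0,\theta^1$ and coupled runs of the design $(M_i)$ at these parameters such that, with probability at least $1/2$, the runs produce identical data and*
$$\langle\theta^1-\theta^0,\phi\rangle\ge c_1\sqrt{\frac Nn},\qquad\sum_{i\le n}\|M_i'^*(\theta^1-\theta^0)\|^2\le C_1N,\qquad\|\theta^0\|^2,\|\theta^1\|^2\le\frac{C_1d}t.$$

*Proof.* Let $R\ge2$ be a large constant, fixed at the end of Step 5. The constants $c,C$ below do not depend on $R$. Apply Lemma B.4 with $U=2Rt/n$. We choose $c_1,C_1$ after $R$, so that $N\ge R^2$, $3NU^{1+\nu}\le d$, and $d/t$ is small. In particular, $d'+1\le d$.

**Step 1: the priors.** Let $\phi$ be coordinate $0$, and put $\Delta^2=N/R$. Under $\Pi_b$ the coordinates are independent, with
$$\vartheta_0\sim N(b\Delta,1),\qquad\sqrt{u_j}\,\vartheta_j\sim\pi_b\quad(1\le j\le d').$$
Any remaining coordinates are zero and fully observed. They play no further role.

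The synchronous gap $\bar m$ of $(\Pi_0,\Pi_1)$ has independent coordinates. Coordinate $0$ is constantly $\Delta$. Coordinate $j\ge1$ is $u_j^{-1/2}$ times a copy of the gap of Lemma B.3 at time $s/u_j$. For $1\le u\le s\le U$, the martingale property, the bound $1/2$ and (5) give
$$|\mathbb E\langle\bar m_u,\bar m_s\rangle-v(u)|\le\Delta^2+1+Cv(u)\frac uU,\qquad\operatorname{Var}\langle\bar m_u,\bar m_s\rangle\le v(u).\tag{7}$$

**Step 2: the design.** Put
$$c_*=\min(c_0/3,\mu/8),\qquad\Theta(s)=s+c_*s\,\varepsilon(s\vee1),\qquad h=\Theta(1)/n.$$
Define a grid by $\Theta(s_i)=ih$, and let $T=s_t$. Then $s_n=1$. Since $1\le\Theta'\le2$ on $[0,U]$,
$$\frac1n\le h\le\frac2n,\qquad\frac h2\le s_i-s_{i-1}\le h,\qquad1\le T\le\frac UR,\qquad hNU^\nu\le\frac dt.\tag{8}$$

We use the experiment of Lemma A.2 with $Q_s=A_s^{1/2}$, where $A_s$ is defined below. Write
$$m_s=a^1_s-a^0_s,\qquad K_s=\int_0^s(I-A_u)\,du=sI-\Gamma_s.$$
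For $s\in(s_{i-1},s_i]$, let $x_s=m_{s_{i-1}}$ and $\hat x_s=x_s/\|x_s\|$, with $\hat x_s=\phi$ if $x_s=0$. For $u,s>1$, define
$$p_s=\frac{x_s}{\sqrt{v(s)}},\qquad g_s=\int_1^sx_u\,du,\qquad q_s=\int_1^sv(u)\,du,\qquad\zeta_s=\frac{\sqrt{v(s)}\,g_s}{q_s}-p_s,$$
$$Z(u,s)=\langle p_u,p_s\rangle-k_v(u,s),\qquad e_s=|Z(s,s)|+\frac1{s-1}\int_1^s\big(|Z(u,s)|+|Z(u,u)|\big)du.$$
Thus $e_s$ measures the departure from the intended inner products. Since $q_s\ge c(s-1)v(s)$, expanding the definitions gives
$$|\langle\zeta_s,p_s\rangle|\le Ce_s,\qquad\|\zeta_s\|^2\le C(1+e_s).\tag{9}$$

Set
$$A_s=I-\hat x_s\hat x_s^{\mathsf T}+z_sz_s^{\mathsf T}.$$
Under (C), take $z_s=(I-\hat x_s\hat x_s^{\mathsf T})\zeta_s$ when $s>1$ and $e_s\le1/2$. In all other cases, and always under (P), take $z_s=0$. Then $Q_sx_s=0$.

Follow this rule until the first time $\tau\in[1,T]$ at which an eigenvalue of $K_s-K_1$ reaches an endpoint of
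$$\big[-c_*s\varepsilon(s),\ \mu s-2c_*s\varepsilon(s)\big],\tag{10}$$
with $\tau=\infty$ if there is no such time. Afterwards use $A_s=I$. The intervals (10) increase with $s$, so they contain the spectrum of $K_s-K_1$ for every $s\in[1,T]$. On each grid interval, the whole function $A$ is determined by the values of $S$ at earlier grid times.

By (9), $\|I-A_s\|_2$ and $\|I-Q_s\|_2$ are at most $C$. Also $\Gamma_s\succeq(\rho s-1)_+I$. Hence, using Lemma A.1(a),
$$\|K_s\|_2\le Cs,\qquad\Sigma_s^b\preceq C\operatorname{diag}\big((u_j+s)^{-1}\big),\qquad\|K_s\Sigma^b_s\|_2\le C.\tag{11}$$

**Step 3: the data barely separate the priors before $\tau$.** Steps 3–5 take place under $\mathbb P_0$. Let $\bar W=Y-\int Qa^0\,ds$. By Lemma A.2,
$$dm=(\Sigma^1-\Sigma^0)Q\,d\bar W-\Sigma^1Am\,ds.$$
Put $D_s=(m_s-x_s)\mathbf 1_{s\le\tau}$, so that $Q_sm_s=Q_sD_s$ for $s\le\tau$. Itô's isometry, (11) and Gronwall's inequality give, for $s\in(s_{i-1},s_i]$,
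$$\mathbb E\|D_s\|^2\le C\int_{s_{i-1}}^{s_i}\sum_j(u_j+u)^{-2}\,du.$$
With (5) and (8), this yields
$$\sup_{s\le T}\mathbb E\|D_s\|^2+\int_0^T\mathbb E\|D_s\|^2ds\le Ch\sum_j\frac1{u_j}\le\frac{Cd}t.\tag{12}$$
The divergence between the laws of $Y$ up to $\tau\wedge T$ is therefore at most $Cd/t$.

**Step 4: $m$ stays close to the synchronous gap.** Let $X^b_s=S_s+K_sa^b_s$. Compare the posterior under $\Pi_b$ with the $(1+s)$-strongly log-concave density whose mean is $\eta_b(X^b_s,s)$. The gradient of their log-ratio is $K_s(\vartheta-a^b_s)$. Lemma A.1(b) and (11) give
$$\|a^b_s-\eta_b(X^b_s,s)\|^2\le\frac{\operatorname{tr}(K_s\Sigma^b_sK_s)}{(1+s)^2}\le\frac C{1+s}.\tag{13}$$
By Lemma A.2,
$$dX^b=a^b\,ds+d\bar W+(Q-I+K\Sigma^bQ)\,d\bar W-b\,(I+K\Sigma^b)Am\,ds.$$

Drive the processes of Definition 2 by $\bar W$, and let $F(s)$ be the $L^2$ norm of $(X^b_s-\bar X^b_s)\mathbf 1_{s\le\tau}$. Equations (11)–(13) and the Lipschitz bound on $\eta_b$ imply
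$$F(s)\le C\sqrt s+\int_0^s\frac{F(u)}{1+u}\,du.$$
Gronwall's inequality gives
$$F(s)\le C\sqrt s+C(1+s)\int_0^\infty\frac{\sqrt u}{(1+u)^2}\,du\le C(1+s).$$
Using the Lipschitz bound, (12) and (13) once more, we obtain
$$\mathbb E\big[\|x_s-\bar m_s\|^2\mathbf 1_{s\le\tau}\big]\le C.\tag{14}$$
This bound is independent of both time and dimension.

**Step 5: the rule is rarely stopped.** For this step only, replace $x_s$ by $\bar m_s$ after $\tau$. This does not affect the design. By (7), (14) and Cauchy–Schwarz, for $1<u\le s\le T$,
$$\mathbb E|Z(u,s)|\le C\Big(\frac1{\sqrt{v(u)}}+\frac{\Delta^2}{v(u)}+\frac uU\Big)\le C\omega(u),\qquad\omega(u):=\frac{u^{-3\gamma}}R+\frac uU.$$
The average of $\omega$ over $[1,s]$ is at most $C\omega(s)$, so $\mathbb Ee_s\le C\omega(s)$. As $T\le U/R$,
$$\mathbb E\int_1^T\frac{e_s\,ds}{s\varepsilon(s)^2}\le C\int_1^T\Big(\frac{s^{-\gamma}}R+\Big(\frac sU\Big)^{1-2\gamma}\Big)\frac{ds}s\le CR^{-1/2}.$$
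The function $s\varepsilon(s)^2$ is increasing. By Markov's inequality, with probability at least $1-CR^{-1/4}$,
$$\int_1^re_s\,ds\le R^{-1/4}r\varepsilon(r)^2\qquad\text{for all }r\in[1,T].\tag{15}$$
Assume (15), and let $1<r\le\tau\wedge T$.

*Under (P),* the operator $K_r-K_1=\int_1^r\hat x_s\hat x_s^{\mathsf T}ds$ is positive semidefinite. Its norm equals that of the kernel $\langle\hat x_u,\hat x_s\rangle$ on $L^2[1,r]$. We have
$$|\langle\hat x_u,\hat x_s\rangle-k_v(u,s)|^2\le C\big(|Z(u,s)|+|Z(u,u)|+|Z(s,s)|\big).$$
Indeed, this is immediate if one of the three errors exceeds $1/2$. Otherwise it follows by dividing $\langle p_u,p_s\rangle$ by $\|p_u\|\|p_s\|$. The two kernels thus differ in Hilbert–Schmidt norm by at most $C(r\int_1^re_s\,ds)^{1/2}$. Lemma B.4 gives
$$\|K_r-K_1\|\le\big(\mu-c_0\varepsilon(r)+CR^{-1/8}\varepsilon(r)\big)r.$$

*Under (C),* differentiation gives
$$\frac d{ds}\,\frac{g_sg_s^{\mathsf T}}{q_s}=p_sp_s^{\mathsf T}-\zeta_s\zeta_s^{\mathsf T}.$$
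The right side differs from $I-A_s$ by at most $Ce_s$ in norm. To see this, note first that $\|p_sp_s^{\mathsf T}-\hat x_s\hat x_s^{\mathsf T}\|=|Z(s,s)|$. If $e_s\le1/2$, then (9) gives $\|\zeta_s\|\le C$ and $\|z_s-\zeta_s\|\le Ce_s$. If $e_s>1/2$, it gives $\|\zeta_s\|^2\le Ce_s$. Since $\|g_s\|^2/q_s\to0$ as $s\downarrow1$,
$$\Big\|K_r-K_1-\frac{g_rg_r^{\mathsf T}}{q_r}\Big\|\le C\int_1^re_s\,ds.$$
Expanding $\|g_r\|^2$ as a double integral and applying Lemma B.4 gives
$$\frac{\|g_r\|^2}{q_r}\le(\mu-c_0\varepsilon(r))r+C\int_1^re_s\,ds.$$

In both cases, for large $R$, the spectrum of $K_r-K_1$ lies strictly inside (10). Hence (15) implies $\tau>T$. Fix $R\ge100$ large enough for this and for $\mathbb P_0[\tau\le T]\le1/20$. By Step 3 and Lemma A.3, the laws of $Y$ on $[0,T]$ are then at total variation distance at most $1/20+C\sqrt{d/t}\le1/10$.

**Step 6: discrete rounds.** Put $\theta=\sqrt h\,\vartheta$ and
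$$M_i=\Big(\frac1h\int_{s_{i-1}}^{s_i}A_s\,ds\Big)^{1/2},\qquad M_i'=\Big(\frac1h\int_{s_{i-1}}^{s_i}(I-A_s)\,ds\Big)^{1/2}\quad(i\le n).$$
Given $\vartheta$ and the past, $S_{s_i}-S_{s_{i-1}}\sim N(hM_i^2\vartheta,hM_i^2)$. Define $y_i$ by $\sqrt hM_iy_i=S_{s_i}-S_{s_{i-1}}$, with independent standard Gaussian noise on $\ker M_i$. Then $y_i=M_i\theta+\xi_i$ with independent standard Gaussian $\xi_i$. Both $M_i$ and $M_i'$ are functions of $y_1,\dots,y_{i-1}$.

At $s=s_i$ we have $hG_i'=sI-(K_s-K_{s\wedge1})$. By (10) for $s\ge1$, and directly for $s<1$,
$$\big(\rho ih+c_*s\,\varepsilon(s\vee1)\big)I\preceq hG_i'\preceq ih\,I.$$
In particular, $G_i'\succeq(\rho i+c\min(i,n))I$. The hypotheses force $n\ge C_1^2$, so the Gram bounds in (ii) follow. Under (P), the per-round bounds follow from $A_s\preceq I$ and (8).

Next, $hG_i=hG_i'-K_{s\wedge1}$ with $0\preceq K_{s\wedge1}\preceq I$. For $i\ge C_1n$ we have $s\ge C_1/2$, so $c_*s\varepsilon(s)\ge3\ge1+2h$. This proves (i).

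**Step 7: the coupling.** Couple the two paths $Y$ to agree with probability at least $9/10$, and use the same auxiliary noise in both runs. Draw $\vartheta^b$ from its posterior given the path of run $b$. We show that each of the other three requirements in (iii) costs at most $1/10$ in probability.

Since $\Delta\ge10$, Gaussian tails give $\vartheta^1_0-\vartheta^0_0\ge\Delta/2$ with probability at least $9/10$. The resulting separation is $\sqrt h\,\Delta/2\ge\frac12\sqrt{N/(Rn)}$.

When the paths agree, the sum in (iii) equals $\|K_1^{1/2}(\vartheta^1-\vartheta^0)\|^2$, and
$$\vartheta^1-\vartheta^0=(\vartheta^1-a^1_1)+m_1-(\vartheta^0-a^0_1).$$
Here $\mathbb E_b\|K_1^{1/2}(\vartheta-a_1^b)\|^2\le1$, because $\operatorname{tr}K_1=1$ and $\Sigma_1^b\preceq I$. Also $\mathbb E_0\|m_1\|^2\le CN$ by (7), (12) and (14). Markov's inequality gives the second requirement.

Finally, $\mathbb E_b\|\theta\|^2\le h(\Delta^2+\sum_ju_j^{-1})\le Cd/t$, and Markov's inequality gives the third. ∎

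## C Proofs of main theorems

### C.1 Proof of Theorem 3.1

Let $n_*=t(\ell/d)^\alpha$. Since $\alpha\nu=1-\alpha$,
$$\frac\ell{n_*}=\frac dt\Big(\frac{n_*}t\Big)^\nu=\frac{d^\alpha\ell^{1-\alpha}}t.\tag{16}$$

**Part (a).** Since $G_t\preceq tI$, the exponential supermartingale shows that $\sum_{i\le t}M_i\xi_i$ is sub-Gaussian with variance proxy $t$ in every direction. A $1/2$-net of the sphere then shows that the least-squares estimator satisfies
$$\|\hat\theta-\theta\|^2\le C(d+\ell)/t$$
with probability at least $1-\delta/2$.

Let $n=\max(t_0,\lceil n_*\rceil)$. If $n>t/2$, then $(d+\ell)/t\le C\mathcal E^2$, and we use $\langle\hat\theta,\phi\rangle$. Otherwise $\ell\le d$. Take the weights of Lemma B.2 and set
$$\hat\psi=\langle\hat\theta,\phi\rangle+\sum_{i\le t}\langle M_i^*w_i,\,y_i-M_i^*\hat\theta\rangle.$$
Its error is
$$\hat\psi-\langle\theta,\phi\rangle=\sum_{i\le t}\langle M_i^*w_i,\xi_i\rangle+\Big\langle\hat\theta-\theta,\ \phi-\sum_{i\le t}M_iM_i^*w_i\Big\rangle.\tag{17}$$
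The weights are predictable, so the first term is sub-Gaussian with variance proxy $C/n$. With probability at least $1-\delta$, the squared error is therefore at most $C\ell/n+C(d/t)(n/t)^\nu$. By (16), this is at most $C\mathcal E^2$.

**Part (b).** Suppose two coupled runs have, with probability $p$, identical data and targets at least $2a$ apart. On that event, any estimator errs by at least $a$ in one of the runs. Its worst-case probability of such an error is thus at least $p/2$. We apply this in three cases, taking $\delta_0$ small so that $\ell$ is large.

*Case 1: $\ell\ge d$.* Use $M_i=I$ and $\theta\in\{0,\sqrt{\ell/t}\,\phi\}$. The divergence is $\ell/2$. By Lemma A.3, the error probability is at least $\frac14e^{-\ell/2}>\delta$. Here $\mathcal E^2\le3\ell/t$.

In the remaining cases $\ell<d$, so $t\ge n_*\ge t/d\ge C$.

*Case 2: $t_0\ge n_*$.* Apply Theorem B.5 with $n=\lfloor t_0/C_1\rfloor$ and $N=c_1d(n/t)^{1+\nu}$. Then $N\ge c\ell\ge C_1$. The design $(M_i)$ is admissible by (i). By (iii), the error probability is at least $1/4$, with squared separation at least
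$$cN/n\ge c\,(d/t)(t_0/t)^\nu\ge c\,\mathcal E^2.$$

*Case 3: $t_0<n_*$.* Apply Theorem B.5 with $n=\lceil n_*\rceil$ and $N=\min(c_1,1/C_1)\,\ell$. This is allowed because $d(n/t)^{1+\nu}\ge\ell$. Use the augmented design, which is admissible by (ii).

Given the two runs and the event in (iii), the additional observations are Gaussian with divergence at most $C_1N/2\le\ell/2$. They do not influence the design, so Lemma A.3 couples them to agree with probability at least $\frac12e^{-\ell/2}$. The error probability is thus at least $\frac18e^{-\ell/2}>\delta$. The squared separation is at least $c\ell/n_*\ge c\,\mathcal E^2$.

In every case, the parameters on the relevant event satisfy $\|\theta\|^2\le C(d+\ell)/t$. ∎

### C.2 Proof of Corollary 4.1

For $t\in[2^j,2^{j+1})$, use the value of $n$ prescribed for horizon $2^j$ and confidence parameter $\delta/(j+2)^2$. Use least squares if $n>2^{j-1}$. Given $n$, the weights do not depend on $t$. Ville's maximal inequality therefore makes both martingale bounds in C.1 uniform over the epoch. A union bound over $j\ge0$ finishes the proof. ∎

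### C.3 Proof of Proposition 4.2

Let $n=\lfloor\mu t\rfloor$, and use $M_i=I$ for the first $t-n$ rounds. Let $S$ be the sum of these observations and $S_\perp$ its component orthogonal to $\phi$. Afterwards use $M_i=I-qq^{\mathsf T}$, where $q=(\phi+S_\perp/\|S_\perp\|)/\sqrt2$. This satisfies (P) with $t_0=1$.

Put $S'=\sum_{i\le t}M_iy_i$, so that $\langle q,S'\rangle=\langle q,S\rangle$. Inverting $\lambda I+G_t=(\lambda+t)I-nqq^{\mathsf T}$ gives
$$\langle\hat\theta_\lambda,\phi\rangle=\frac1{\lambda+t}\left[\langle\phi,S'\rangle+\frac n{\lambda+t-n}\cdot\frac{\langle\phi,S\rangle+\|S_\perp\|}2\right].$$
Both inner products with $\phi$ have second moment at most $t$, while $\|S_\perp\|^2\sim(t-n)\chi^2_{d-1}$. For large $d$ and $t$, the last term dominates with probability at least $1/2$, uniformly over $\lambda\in[0,t]$. ∎

### C.4 Proof of Corollary 4.3

Identity (17) holds for any pilot estimator. With $\hat\theta=0$ and $\|\theta\|\le1$, the squared error is at most $C\ell/n+C(n/t)^\nu$ with probability at least $1-\delta$. Taking $n=\lceil t^{1-\alpha}\rceil$ gives the upper bound. For the lower bound, apply Theorem 3.1(b) with $d=\lfloor ct\rfloor$. For small $c$ and large $t$, its parameters lie in the unit ball. ∎

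### C.5 Proof of Corollary 4.4

Take the design of C.1(b) for horizon $t'=\lceil t/d\rceil$ and burn-in $t_0'=\lfloor t_0/d\rfloor-2$. Since $t_0'$ is large, in all three cases it satisfies $\rho(i+2)I\preceq G_i\preceq iI$ for $t_0'\le i\le t'$.

Begin with $d$ zero covariates. Then replace round $i$ by $d$ scalar observations whose covariates are the columns of $\sqrt d\,M_i$, and stop after $t$ observations in total. At a scalar time $l\ge t_0$ with $id<l\le(i+1)d$, the Gram matrix lies between $dG_{i-1}\succeq\rho lI$ and $dG_i\preceq lI$. Thus (C) holds.

The scalar data at $\theta$ are part of the vector data at $\sqrt d\,\theta$, so the lower bound is divided by $\sqrt d$. Since $dt'\asymp t$ and $t_0'/t'\asymp t_0/t$, it is at least $c\,\mathcal E$. ∎
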